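# Dynamic Event-Triggered Consensus on Weight-balanced Matrix-weighted Networks at a Bit Rate Proportional to the Trace of the Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much communication the event-triggered consensus law for single integrators needs on a signed matrix-weighted network. The network is assumed to be weight-balanced, which includes every undirected network. A distributed dynamic triggering rule is given in which each agent reports each eigendirection of its degree matrix $D_i$ on a separate time scale. The state converges exponentially to the limit of the continuously communicating system, and every direction has an explicit minimum inter-event time. Apart from a logarithmic term, agent $i$ sends $O(\operatorname{tr}D_i)$ bits per unit time, whatever the dimension of its state.

When disturbances in the range of the Laplacian $L$ must be attenuated, the total rate has the optimal order on every such network. Among all communication schemes driving the same control law, with event timing counted as information, the least bit rate that achieves an $\mathcal L_2$ gain $\gamma$ in the Laplacian-weighted norms lies between $\operatorname{tr}L/(\gamma\ln2)$ and $700\operatorname{tr}L/\gamma$. Corresponding results hold for leader-follower networks with constant inputs and a nonsingular grounded Laplacian.

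## 1 Introduction

In a matrix-weighted network, each edge couples the $d$-dimensional states of two agents through a positive or negative semi-definite matrix (Trinh et al. [18], Pan et al. [14]). An agent may therefore be coupled strongly in a few directions and weakly in all the others. A communication rule that always transmits the whole state ignores this structure.

Dynamic event triggers were introduced by Girard [4] and applied to scalar-weighted consensus by Yi et al. [19]. Pan, Shao, Li and Liu [12] carried them over to matrix weights. Their main theorem concerns undirected, structurally balanced networks whose Laplacian null space is the bipartite consensus space. It establishes exponential convergence without Zeno behavior. Actuator saturation is treated in [13]. In both works each event carries $d$ real numbers, and the lower bound on inter-event times in the proofs tends to zero as time grows. They thus give no finite bound on the communication rate.

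More is known for scalar weights. On weight-balanced digraphs, Berneburg and Nowzari [1] obtain, by a fully distributed rule, any minimum inter-event time below the inverse of the agent's degree. Meng et al. [10] study asynchronous periodic event detection, and Yu and Dimarogonas [20] combine periodic detection with a limited data rate. Exact consensus from quantized or compressed differences is achieved by Carli et al. [2], Li et al. [8] and Koloskova et al. [7]. These three works use synchronous rounds, and their parameter conditions involve the spectrum of the whole graph.

The dependence on dimension has been studied in distributed optimization. Safaryan et al. [16] adapt compression to a smoothness matrix, Yue et al. [21] bound the cost of random sketches by the trace of a Hessian, and Rostami and Kia [15] exchange scalars along random directions. We know of no result that determines the communication rate required by a given matrix-weighted network.

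This paper keeps the control law of [12] and replaces its triggering rule. There are two main results.

* **Sufficiency (Theorem 1).** On any weight-balanced network, agent $i$ needs at most $\operatorname{tr}D_i/\sigma$ numbers per unit time, for any fixed $\sigma\in(0,1)$. Apart from a logarithmic term, each number costs a bounded number of bits on average. The direct analogue of [1] would allow about $d\,\mu(D_i)$ real numbers per unit time, where $\mu$ denotes the largest eigenvalue, and this can be $d$ times more. The convergence rate and the disturbance gain are explicit.
* **Necessity (Theorem 2).** On each such network, every scheme that drives this control law with disturbance gain $\gamma$ uses at least $\operatorname{tr}L/(\gamma\ln2)$ bits per unit time, even if it is centralized. If real-valued messages and event times are free of charge, the number of scalar updates obeys a bound of the same order, up to a logarithmic factor.

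Without disturbances the lower bound proved here is weaker, and it matches Theorem 1 only on well-conditioned networks.

Notation and basic inequalities are collected in §2. Leaderless networks are treated in §3 and leader-follower networks in §4. Worked examples appear in §5, conclusions in §6, and two elementary lemmas in §7.

## 2 Preliminaries

### 2.1 Notations

The positive integers are denoted by $\mathbb Z_+$ and the Euclidean norm by $\|\cdot\|$. For $M\succeq0$, let $\mu(M)$ be its largest eigenvalue, $M^\dagger$ its pseudoinverse, and $\|v\|_M^2=v^TMv$. For a nonzero semi-definite matrix $M$, the sign $\operatorname{sgn}(M)\in\{1,-1\}$ is chosen so that $|M|=\operatorname{sgn}(M)M\succeq0$. Also $|0|=0$. Signals with jumps are right-continuous, and $f(t^-)$ is the left limit.

### 2.2 Matrix-weighted Networks

A network $\mathcal G$ has $n$ agents with states $x_i\in\mathbb R^d$. Each weight $A_{ij}\in\mathbb R^{d\times d}$ is symmetric and positive or negative semi-definite, and $A_{ii}=0$. We do not require $A_{ij}=A_{ji}$. Agent $i$ hears the agents in $\mathcal N_i=\{j:A_{ij}\ne0\}$. Put
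$$D_i=\sum_j|A_{ij}|,\qquad D=\operatorname{diag}(D_i),\qquad L=D-[A_{ij}],\qquad S=\tfrac12(L+L^T).$$
Then $\operatorname{tr}S=\operatorname{tr}L=\sum_i\operatorname{tr}D_i$. For $v\in\mathbb R^{nd}$, the disagreement seen by agent $i$ is
$$P_i(v)=\sum_{j\in\mathcal N_i}\|v_i-\operatorname{sgn}(A_{ij})v_j\|_{|A_{ij}|}^2 .$$

A gauge transformation is a block-diagonal matrix $D^*$ with blocks $\pm I_d$. The network is structurally balanced if $D^*[A_{ij}]D^*=[|A_{ij}|]$ for some $D^*$. Its bipartite consensus space is then $\mathcal R=\operatorname{range}(D^*(\mathbf 1\otimes I_d))$.

**Definition 1.** The network is *weight-balanced* if $\sum_j|A_{ij}|=\sum_j|A_{ji}|$ for every $i$.

**Lemma 1.** *Let $\mathcal G$ be weight-balanced, and let $\Lambda=\operatorname{diag}(\Lambda_i)$ with $\Lambda_i\succeq D_i$. Then $L$ and $S$ have the same null space and the same range. For all $v\in\mathbb R^{nd}$ and $w\in\operatorname{range}(S)$,*
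$$\sum_iP_i(v)=2\|v\|_S^2,\quad 0\preceq S\preceq2\Lambda,\quad \|Lv\|_{\Lambda^\dagger}\le\sqrt2\|v\|_S,\quad \|w\|_{\Lambda^\dagger}\le\sqrt2\|w\|_{S^\dagger}.\tag{1}$$

*Proof.* Expanding the squares and using the balance gives $\sum_iP_i(v)=2v^TLv$. The inequality $\|a\pm b\|_M^2\le2\|a\|_M^2+2\|b\|_M^2$ gives $\sum_iP_i(v)\le4v^TDv$. This proves the first two relations. By the Cauchy–Schwarz inequality, for every $z$,
$$z^TLv=\sum_i\sum_{j\in\mathcal N_i}z_i^T|A_{ij}|\big(v_i-\operatorname{sgn}(A_{ij})v_j\big)\le\sqrt2\,\|z\|_\Lambda\|v\|_S.\tag{2}$$
Taking $z=\Lambda^\dagger Lv$ gives the third relation. The fourth follows from $z^Tw\le\|z\|_S\|w\|_{S^\dagger}\le\sqrt2\|z\|_\Lambda\|w\|_{S^\dagger}$ with $z=\Lambda^\dagger w$.

If $Sv=0$, then $Lv=0$ by (2), and hence $L^Tv=0$. Conversely, each of $Lv=0$ and $L^Tv=0$ implies $v^TSv=0$, so $Sv=0$. The three null spaces coincide, and therefore so do the ranges. ∎

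## 3 Leaderless Matrix-weighted Networks

Let $\hat x_i$ be the copy of $x_i$ held by agent $i$ and by the agents that hear it. Messages arrive without delay or loss. The control law is that of [12], with a disturbance added:
$$\dot x_i=-\sum_{j\in\mathcal N_i}|A_{ij}|\big(\hat x_i-\operatorname{sgn}(A_{ij})\hat x_j\big)+w_i,\qquad\text{that is,}\qquad \dot x=-L\hat x+w.\tag{3}$$
The case $w=0$ is the system of [12]. Let $e=\hat x-x$, and let $\tilde x$ be the orthogonal projection of $x(0)$ onto $\operatorname{null}(L)$.

**Definition 2.** A *disturbance* is a locally square-integrable signal $w$ with values in $\operatorname{range}(L)$. Its energy is $W(T)=\int_0^T\|w\|_{S^\dagger}^2\,dt$.

For example, on an undirected network, add an error $\nu_{ij}=-\operatorname{sgn}(A_{ij})\nu_{ji}$ to each relative state in (3). This produces a disturbance with $\|w\|_{S^\dagger}^2\le\sum_{i<j}\|\nu_{ij}\|_{|A_{ij}|}^2$.

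Agent $i$ divides its state into a set $\mathcal C_i$ of *channels*. Channel $c$ consists of a number $\ell_c>0$ and a matrix $U_c\in\mathbb R^{d\times d_c}$ with orthonormal columns. The ranges of the $U_c$, $c\in\mathcal C_i$, are mutually orthogonal, and
$$\Lambda_i:=\sum_{c\in\mathcal C_i}\ell_cU_cU_c^T\succeq D_i.\tag{4}$$
The main choice is that of *eigenchannels*: one scalar channel for each positive eigenvalue $\ell_c$ of $D_i$, counted with multiplicity, so that $\Lambda_i=D_i$. Whole-state broadcasts correspond to a single channel with $\Lambda_i=\mu(D_i)I_d$. We write $x_c=U_c^Tx_i$, and similarly $\hat x_c$ and $e_c$.

Fix $\sigma>0$ and $\varepsilon\in(0,1/3]$, and put $h_c=\sigma/\ell_c$. Let $H_c$ be either $[h_c,\infty)$ (*continuous detection*) or $h_c\mathbb Z_+$ (*sampled detection*). Starting from $t_0^c=0$, the events of channel $c\in\mathcal C_i$ occur at
$$t_{k+1}^c=\min\big\{t\in t_k^c+H_c:\ \|e_c(t^-)\|^2\ge\chi_c(t^-)\big\},\tag{5}$$
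with $\min\emptyset=\infty$. Between these events $\hat x_c$ is constant, and the auxiliary variable follows
$$\dot\chi_c=-\frac{\chi_c}{h_c}+\sigma\varepsilon^2\frac{\ell_c}{\operatorname{tr}\Lambda_i}P_i(\hat x).\tag{6}$$
The initial values satisfy $\chi_c(0)>0$ and $\chi_c(0)\ge\|e_c(0)\|^2$. Here $\hat x(0)$ is any agreed value, for instance $x(0)$ or $0$.

At an event, put $z=e_c(t^-)$. The agent broadcasts $Q(z)$ and the updates are
$$\hat x_c(t)=\hat x_c(t^-)-Q(z),\qquad \chi_c(t)=\max\{\chi_c(t^-),\ \varepsilon^2\|z\|^2\}.\tag{7}$$
The map $Q$ is arbitrary subject to $\|Q(z)-z\|\le\varepsilon\|z\|$. The choice $Q(z)=z$ gives exact samples.

For finite messages we use the following *floating-point code*. Fix an $\varepsilon/2$-net of the unit ball of $\mathbb R^{d_c}$ with at most $(1+4/\varepsilon)^{d_c}$ points (Lemma 3). At the $k$-th event let $p_k=\lceil\log_2\|z\|\rceil$, and let $Q(z)$ be $2^{p_k}$ times a net point nearest to $2^{-p_k}z$. The error is at most $\varepsilon2^{p_k-1}\le\varepsilon\|z\|$. The message contains the index of the net point and the difference $p_k-p_{k-1}$, where $p_0=0$. This difference is written as a sign bit, then $|p_k-p_{k-1}|$ ones, then a zero.

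**Remark 1.** The rule uses only the agent's own weights, its own state and the messages it has received. The bases $U_c$ do not depend on the state and are shared with the listeners beforehand. The waiting time $h_c$ is imposed by (5), as in the time-regularized triggers of Dolk et al. [3]. What must be proved is that exact convergence survives such long waits. Sending differences with bounded relative error is an idea from [2, 7].

**Assumption 1.** The network is weight-balanced and $L\ne0$.

Let $\lambda_+$ be the smallest positive eigenvalue of $S$, and put $\lambda=\min\{\lambda_+,\,2\min_c\ell_c\}$.

**Remark 2.** Assumption 1 requires neither connectivity nor structural balance. The networks of [12] satisfy it and also have $\operatorname{null}(L)=\mathcal R$. In that case
$$\tilde x=D^*\Big(\mathbf 1\otimes\tfrac1n(\mathbf 1^T\otimes I_d)D^*x(0)\Big)$$
is the bipartite consensus value, and $\lambda=\lambda_+$. Indeed, a unit vector $v$ supported on channel $c$ has $\|v\|_S^2\le\ell_c$ and squared distance $1-1/n\ge1/2$ from $\mathcal R$. Hence $\lambda_+\le2\ell_c$.

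**Theorem 1.** *Let Assumption 1 hold and apply (4)–(7) to the system (3), with $\varepsilon\in(0,1/3]$ and $\eta:=\sigma(1+9\varepsilon)<1$. Put*
$$\gamma=\frac{1+12\eta}{1-\eta},\qquad \alpha=\frac\lambda\gamma,\qquad \Psi=\|x(0)-\tilde x\|^2+\sum_c\chi_c(0).$$
*There is a constant $K\ge1$, depending only on $\eta$, such that the following hold for all initial states, all disturbances and all $T\ge0$.*

*(i) Events of channel $c$ are at least $\sigma/\ell_c$ apart. Agent $i$ sends at most $T\operatorname{tr}\Lambda_i/\sigma$ numbers during $(0,T]$.*

*(ii) The state satisfies*
$$\|x(T)-\tilde x\|^2\le K\exp(-2\alpha T)\Big(\Psi+\int_0^T\exp(2\alpha t)\|w\|_{S^\dagger}^2\,dt\Big).$$
*In particular, if $w=0$ and $\operatorname{null}(L)=\mathcal R$, bipartite consensus is reached at the exponential rate $\lambda_+/\gamma$.*

*(iii) The disagreement satisfies $\int_0^T\|x\|_S^2\,dt\le K\Psi+\gamma^2W(T)$.*

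*(iv) Use sampled detection, the floating-point code, and $\chi_c(0)\ge1$ for all $c$. Charge one extra bit at each sampling instant of each channel, to say whether an event occurs. Then the number of bits charged to agent $i$ during $(0,T]$ is at most*
$$\frac{10+3\log_2(1/\varepsilon)}{\sigma}\,T\operatorname{tr}\Lambda_i+\frac d2\log_2\big(K(\Psi+W(T))\big).\tag{8}$$

*Proof.* Between events of channel $c$, both $e_c$ and $\chi_c$ are continuous, and $\chi_c>0$. Hence (5) is well defined, events do not accumulate, and the solution exists for all time. Statement (i) follows from $\sum_{c\in\mathcal C_i}d_c/h_c=\operatorname{tr}\Lambda_i/\sigma$.

Fix $T$ and $\theta\in\{0,1/\gamma\}$. Put $\beta=\theta\lambda$ and $g=\exp(\beta\max_ch_c)$. Since $\lambda\le2\ell_c$ and $\theta\eta\le1/12$,
$$\beta h_c\le2\theta\eta\le\tfrac16,\qquad 1\le g\le1+3\theta\eta\le\tfrac54.\tag{9}$$
Write $\langle f\rangle=\int_0^T\exp(2\beta t)f(t)\,dt$ and $[v]_M=\langle\|v\|_M^2\rangle^{1/2}$, and set
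$$b=[w]_{S^\dagger},\qquad s=[\hat x]_S+b,\qquad \psi=4\sqrt\Psi .$$
By (1) and (3),
$$\sum_c\ell_c^{-1}\langle\|\dot x_c\|^2\rangle=[\dot x]_{\Lambda^\dagger}^2\le2s^2.\tag{10}$$

*Step 1: splitting the error.* The *check times* of channel $c$ are $0$ and the points of the sets $(t_k^c+H_c)\cap(t_k^c,t_{k+1}^c]$. They form a closed set. Its complement in $[0,\infty)$ consists of open intervals of length at most $h_c$, which we call *gaps*. By (5), (7) and the initial condition, $\|e_c(\tau)\|^2\le\chi_c(\tau)$ at every check time $\tau$.

Let $\tau(t)$ be the last check time not exceeding $t$, and define
$$r_c(t)=-e_c(\tau(t)),\qquad y_c(t)=x_c(t)-x_c(\tau(t)).$$
Then $-e_c=r_c+y_c$, and $y_c=0$ outside the gaps. Since $\dot\chi_c\ge-\chi_c/h_c$ on a gap,
$$\|r_c(t)\|^2\le3\chi_c(t).\tag{11}$$
Apply Lemma 2 to $y_c$ on each gap, truncated at $T$. Summing with $h_c=\sigma/\ell_c$ and using (10) gives
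$$\sum_c\langle y_c^T\dot x_c\rangle\le g\sigma s^2,\qquad Y^2:=\sum_c\ell_c\langle\|y_c\|^2\rangle\le g^2\sigma^2s^2.\tag{12}$$

*Step 2: the auxiliary variables.* Consider an event at time $t$. If $t$ is not the right end of a gap, then $\|e_c(t^-)\|^2=\chi_c(t^-)$ by continuity, and $\chi_c$ does not jump. If it is, then (11) and $6\varepsilon^2\le1$ give
$$\varepsilon^2\|e_c(t^-)\|^2\le2\varepsilon^2\|r_c(t^-)\|^2+2\varepsilon^2\|y_c(t^-)\|^2\le\chi_c(t^-)+2\varepsilon^2\|y_c(t^-)\|^2 .$$
The jump of $\chi_c$ is therefore at most $2\varepsilon^2\|y_c(t^-)\|^2$. By Lemma 2 and (10), the jumps of all channels in $(0,T]$, weighted by $\exp(2\beta t)$, add up to at most $4\sigma\varepsilon^2g^2s^2$.

By (1), the forcing terms in (6) add up to at most $2\sigma\varepsilon^2\|\hat x\|_S^2$. By (9), $1/h_c-2\beta\ge\ell_c/(2\sigma)$. Integrating the derivative of $\exp(2\beta t)\sum_c\chi_c$ and adding the jumps yields
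$$\exp(2\beta T)\sum_c\chi_c(T)+\frac1{2\sigma}\sum_c\ell_c\langle\chi_c\rangle\le\Psi+6\sigma\varepsilon^2g^2s^2.\tag{13}$$
Let $Z^2=\sum_c\ell_c\langle\|r_c\|^2\rangle$. Then (11) and (13) give $Z^2\le6\sigma\Psi+36\sigma^2\varepsilon^2g^2s^2$, so
$$\sqrt2Z\le\psi+9\sigma\varepsilon gs .$$
By the Cauchy–Schwarz inequality and (10), $\sum_c\langle r_c^T\dot x_c\rangle\le\sqrt2Zs$. Moreover $\dot x\in\operatorname{range}(S)\subseteq\operatorname{range}(\Lambda)$, so $e^T\dot x=\sum_ce_c^T\dot x_c$. Together with (12),
$$-\langle e^T\dot x\rangle\le g\eta s^2+\psi s.\tag{14}$$
Also $[e]_S\le\sqrt2[e]_\Lambda\le\sqrt2(Y+Z)\le2\eta s+\psi$, by (9). Since $x=\hat x-e$,
$$[x]_S\le(1+2\eta)s-b+\psi.\tag{15}$$

*Step 3: the energy balance.* Let $V=\frac12\|x-\tilde x\|^2$. Both $\dot x$ and $x-\tilde x$ lie in $\operatorname{range}(S)$, which is orthogonal to $\tilde x$. Hence $2\lambda V\le\|x\|_S^2$ and
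$$\dot V=x^T\dot x=-\|\hat x\|_S^2+\hat x^Tw-e^T\dot x .$$
Multiply by $\exp(2\beta t)$ and integrate. Using $[\hat x]_S=s-b$, $\langle\hat x^Tw\rangle\le(s-b)b$ and (14), we obtain
$$\exp(2\beta T)V(T)+(1-g\eta)s^2-3sb+2b^2\le\tfrac12\Psi+\psi s+\theta[x]_S^2.\tag{16}$$

To prove (ii), take $\theta=1/\gamma$, so that $\beta=\alpha$. By (15), $\theta[x]_S^2\le\theta(1+8\eta)s^2+6\psi s+\psi^2$. By (9),
$$1-g\eta-\theta(1+8\eta)\ge1-\eta-\theta(1+11\eta)=\eta/\gamma .$$
Therefore
$$\exp(2\alpha T)V(T)\le-\frac\eta\gamma s^2+(3b+7\psi)s+17\Psi\le\frac{\gamma}{4\eta}(3b+7\psi)^2+17\Psi,$$
which gives (ii).

To prove (iii), take $\theta=0$. Then $g=1$ and $b^2=W(T)$. The polynomial $(1-\eta)z^2-3z+2$ has one root below $1$. Its other root is
$$\frac{3+\sqrt{1+8\eta}}{2(1-\eta)}\le z_0:=\frac{2+2\eta}{1-\eta}.$$
Suppose that $s\ge z_0b$ and $s\ge\sqrt\Psi$. Then $s-b\ge s/2$, so the left side of (16) is at least $(1-\eta)(s-z_0b)s/2$. The right side is at most $\frac92\sqrt\Psi\,s$. Hence, in all cases,
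$$s\le z_0b+\frac{9\sqrt\Psi}{1-\eta}.\tag{17}$$
Insert this in (15). The coefficient of $b$ is
$$(1+2\eta)z_0-1=\frac{1+7\eta+4\eta^2}{1-\eta}<\gamma .$$
Squaring and applying Young's inequality gives (iii). After enlarging $K$, (13) and (17) also give
$$\sum_c\chi_c(T)\le K(\Psi+W(T))\quad\text{for all }T.\tag{18}$$

*Step 4: counting bits.* Fix a channel and put $q=\log_2(1/\varepsilon)$. Let $t_1<\dots<t_N$ be its events in $(0,T]$, so that $N\le T/h_c$, and let $z_k=e_c(t_k^-)$. If $N=0$, only the flag bits are charged, so assume $N\ge1$. For $k\ge2$, (5)–(7) give
$$\|z_k\|^2\ge\chi_c(t_k^-)\ge\varepsilon^2\|z_{k-1}\|^2\exp\big(-(t_k-t_{k-1})/h_c\big).$$
Likewise $\|z_1\|^2\ge\exp(-t_1/h_c)$, because $\chi_c(0)\ge1$. Thus the exponent cannot fall quickly:
$$p_{k-1}-p_k\le1+q+\frac{t_k-t_{k-1}}{2h_c\ln2}\quad(k\ge2),\qquad p_0-p_1\le\frac{t_1}{2h_c\ln2}.$$
By (7), $p_N\le1+q+\frac12\log_2\chi_c(t_N)$. The total variation of $p_0,\dots,p_N$ equals $p_N$ plus twice the sum of its decreases. With (18),
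$$\sum_{k=1}^N|p_k-p_{k-1}|\le2N(1+q)+\frac T{h_c\ln2}+\tfrac12\log_2\big(K(\Psi+W(T))\big).$$
The $k$-th message has at most $d_c\log_2(1+4/\varepsilon)+3+|p_k-p_{k-1}|$ bits, and $\log_2(1+4/\varepsilon)\le q+2.2$. There are at most $T/h_c$ flag bits. The channel is therefore charged at most
$$(10+3q)\frac{d_cT}{h_c}+\tfrac12\log_2\big(K(\Psi+W(T))\big)$$
bits. Summing over the at most $d$ channels of agent $i$ gives (8). ∎

**Remark 3.** Take $w=0$, $\hat x(0)=x(0)$, exact samples and one channel per agent. Theorem 1 then gives the conclusions of [12, Theorem 1], for the rule (5)–(7), with Zeno-freeness strengthened to the inter-event time $\sigma/\mu(D_i)$. Any $\sigma<1$ is allowed if $\varepsilon$ is small. For $d=1$ this is the range obtained in [1], whose energy balance is the scalar precursor of Step 3.

As $\sigma\to0$, the rate $\lambda_+/\gamma$ and the gain $\gamma$ approach the bounds $\lambda_+$ and $1$ that hold under continuous communication. The rate certified for $\|x-\tilde x\|$ in [12] is at most $\lambda_+/4$. Steps 1–3 use only an upper bound on the length of the gaps, so offsets between the sampling clocks do not affect (ii) and (iii).

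We now show that the trace cannot be avoided. Event times can carry information (Khojasteh et al. [5]), so the rate is defined by counting the signals that the listeners must be able to tell apart.

**Definition 3.** A *scheme* assigns to each initial state and disturbance a locally integrable signal $\hat x$, whose restriction to $[0,t]$ depends only on $x(0)$ and on $w$ up to time $t$. The state follows (3). The scheme has *gain* $\gamma>0$ if there is a constant $C>0$ such that
$$\int_0^T\|x\|_S^2\,dt\le C+\gamma^2W(T)\tag{19}$$
for all $T$, all disturbances and all $\|x(0)\|\le1$.

Let $M(T,E)$ be the number of distinct restrictions of $\hat x$ to $[0,T]$ that arise with $\|x(0)\|\le1$ and $W(\infty)\le E$. The *bit rate* of the scheme is
$$\rho=\sup_{E>0}\ \limsup_{T\to\infty}\frac1T\log_2M(T,E).$$

If each of these restrictions can be recovered from a binary string of length at most $B$, then $M(T,E)<2^{B+1}$. A scheme may be centralized, and $\hat x$ need not approximate $x$.

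**Theorem 2.** *Let Assumption 1 hold.*

*(i) Every scheme with gain $\gamma$ has $\rho\ge\operatorname{tr}L/(\gamma\ln2)$.*

*(ii) Let a scheme with gain $\gamma$ produce piecewise constant signals, with arbitrary real jump times and jump sizes. Fix an orthonormal basis of $\mathbb R^{nd}$, set $\hat x(0^-)=0$, and call a jump of one coordinate of $\hat x$ an update. Put $\omega=nd\,\mu(S)/\operatorname{tr}L\in[1,nd]$. Then, for $x(0)=0$ and arbitrarily large $T$, some disturbance causes at least*
$$\frac{T\operatorname{tr}L}{1000\,\gamma\,(1+\ln\omega)}$$
*updates in $[0,T]$. Some disturbance also causes at least $T\mu(S)/(1000\gamma)$ distinct jump instants in $[0,T]$.*

*(iii) Suppose that a scheme, with or without a finite gain, ensures $\|x(t)-\tilde x\|\le C\exp(-\alpha t)$ whenever $w=0$ and $\|x(0)\|\le1$. Then $\rho\ge\alpha\operatorname{rank}(L)/\ln2$.*

*Proof.* Let $\lambda_k$ be the positive eigenvalues of $S$, with orthonormal eigenvectors $v_k$. Their sum is $\operatorname{tr}L$. Let $\mathcal B$ be the unit ball of $\operatorname{range}(S)$.

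(i) We combine a small-gain argument with the volume argument of the data-rate theorem (Nair et al. [11]). Fix $\gamma'>\gamma$ and $\delta>0$. For $x(0)\in\mathcal B$, let
$$w(t)=0\quad(t<\delta),\qquad w(t)=Sx(t-\delta)/\gamma'\quad(t\ge\delta).$$
By causality, this defines $w$ successively on intervals of length $\delta$. Since $W(T)\le\gamma'^{-2}\int_0^T\|x\|_S^2\,dt$, (19) gives
$$\int_0^\infty\|x\|_S^2\,dt\le C':=\frac C{1-\gamma^2/\gamma'^2},\qquad W(\infty)\le E:=\frac{C'}{\gamma'^2}.$$

Suppose that two initial states in $\mathcal B$ lead to the same $\hat x$ on $[0,T]$, where $T\ge1+\delta$. The difference $\zeta$ of their trajectories is constant on $[0,\delta]$ and satisfies $\dot\zeta(t)=S\zeta(t-\delta)/\gamma'$ on $[\delta,T]$.

Let $\nu_k>0$ solve $\nu_k\exp(\nu_k\delta)=\lambda_k/\gamma'$. The function $\exp(\nu_k(t-\delta))$ solves the same delay equation as $v_k^T\zeta$ and is at most $1$ on $[0,\delta]$. Comparison on successive intervals gives
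$$|v_k^T\zeta(t)|\ge|v_k^T\zeta(0)|\exp(\nu_k(t-\delta)),\qquad 0\le t\le T.$$
On the other hand, $\int_{T-1}^T\|\zeta\|_S^2\,dt\le4C'$. Hence $|v_k^T\zeta(0)|\le C''\exp(-\nu_kT)$ for all $k$, with $C''$ independent of $T$ and of the two states.

The initial states sharing one restriction of $\hat x$ thus lie in a box whose volume is at most a constant times $\exp(-T\sum_k\nu_k)$. At most $M(T,E)$ such boxes cover $\mathcal B$, so $\rho\ln2\ge\sum_k\nu_k$. Letting $\delta\to0$ and then $\gamma'\to\gamma$ proves (i).

(ii) The proof is a covering argument of the kind used in metric entropy (Kolmogorov and Tikhomirov [6]). Put $l=8\gamma/\mu(S)$. For each $k$, choose $l_k\in[8\gamma/\lambda_k,16\gamma/\lambda_k)$ of the form $2^jl$ with an integer $j\ge0$. Let $T$ be any multiple of $\max_kl_k$.

For each $k$, cut $[0,T]$ into intervals $I$ of length $l_k$. The number of pairs $(k,I)$ is
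$$m=\sum_k\frac T{l_k}\ge\frac{T\operatorname{tr}L}{16\gamma}.$$
Let $\phi_I$ be the symmetric tent function supported on $I$ with $\int\phi_I^2=1$. Then $\int\dot\phi_I^2=12/l_k^2$. For $a\in\mathbb R^m$, consider the disturbance
$$w=\sum_{k,I}a_{kI}\sqrt{\lambda_k}\,\phi_Iv_k,$$
whose energy is $\|a\|^2$. Define a linear map $F$ into $\mathbb R^m$ by $F_{kI}(\hat x)=\lambda_k^{-1/2}\int\phi_Iv_k^TL\hat x\,dt$. From (3) and integration by parts,
$$a_{kI}-F_{kI}(\hat x)=-\lambda_k^{-1/2}\int\dot\phi_I\,v_k^Tx\,dt .$$
By the Cauchy–Schwarz inequality and (19), on the sphere $\|a\|^2=3C/\gamma^2$ we have
$$\|a-F(\hat x)\|^2\le\frac3{16\gamma^2}\int_0^T\|x\|_S^2\,dt\le\frac14\|a\|^2.\tag{20}$$

Let $N$ be the supremum over this sphere of the number of updates in $[0,T]$. By (20), $N\ge1$. We may assume $N\le m$, since otherwise the claim holds.

Cut $[0,T]$ into cells of length $l/2$. The number of pairs formed by a coordinate and a cell is $J=2ndT/l$, and $m\le J\le4\omega m$. Every $\phi_I$ is affine on each cell. Hence the image under $F$ of a unit step in a fixed coordinate is, on each cell, a polynomial of degree at most two in the time of the step. All steps belonging to one coordinate and one cell are therefore mapped into one subspace of dimension at most three. Consequently $F(\hat x)$ lies in one of $\binom JN$ fixed subspaces of dimension at most $3N$.

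By (20) and scaling, every point of the unit ball of $\mathbb R^m$ is within $1/2$ of its projection onto one of these subspaces. Take a $1/4$-net in the unit ball of each subspace. The balls of radius $3/4$ about the net points cover the unit ball of $\mathbb R^m$, so Lemma 3 gives
$$(4/3)^m\le\binom JN9^{3N}.$$
Put $u=m/N$. Using $\ln\binom JN\le N(1+\ln(J/N))$ and $\ln u\le u/8+\ln8-1$, we get
$$u\ln\tfrac43\le1+\ln(2916\,\omega u)\le\ln(23328\,\omega)+\frac u8 .$$
Thus $u\le62(1+\ln\omega)$. Since $16\cdot62<1000$, the first bound follows.

For the second bound, repeat the argument with a single eigenvector for $\mu(S)$, so that $m=T\mu(S)/(8\gamma)$. Let $N$ now count jump instants. Steps in all directions at times in one cell are mapped into a single subspace of dimension at most three. We may therefore take $J=2m$, and the same calculation gives $N\ge m/62$.

(iii) This is the standard volume bound for a prescribed decay rate (compare Tallapragada and Cortés [17]). For $x(0)\in\mathcal B$ we have $\tilde x=0$. Two such initial states with the same $\hat x$ on $[0,T]$ keep a constant difference, so they are within $2C\exp(-\alpha T)$ of each other. Lemma 3 applied to $\mathcal B$ gives the claim. ∎

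**Corollary 1.** *Let Assumption 1 hold. For $\gamma>0$, let $\rho^*(\gamma)$ be the infimum of the bit rates of all schemes with gain $\gamma$. Then*
$$\frac1{\ln2}\,\frac{\operatorname{tr}L}\gamma\ \le\ \rho^*(\gamma)\ \le\ 700\,\frac{\operatorname{tr}L}\gamma .$$
*The upper bound is met by a distributed scheme that makes at most $29\operatorname{tr}L/\gamma$ scalar updates per unit time.*

*Proof.* The lower bound is Theorem 2(i). For the upper bound, take $\sigma=3/16$ and $\varepsilon=1/27$. Then $\eta=1/4$, and the gain in Theorem 1 is $16/3$.

Put $\kappa=16/(3\gamma)$. Run the rule of Theorem 1(iv) for the weights $\kappa A_{ij}$, with eigenchannels, $\hat x(0)=0$ and $\chi_c(0)=1+\|x_c(0)\|^2$. Then $\Psi\le nd+2$ whenever $\|x(0)\|\le1$. The signal $\kappa\hat x$ defines a scheme for the original network, and Theorem 1(iii) shows that it has gain $16/(3\kappa)=\gamma$. The flags and messages determine this signal, so by (8)
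$$\rho\le(10+3\log_227)\Big(\frac{16}3\Big)^2\frac{\operatorname{tr}L}\gamma\le700\,\frac{\operatorname{tr}L}\gamma .$$
By Theorem 1(i), there are at most $(16/3)^2\operatorname{tr}L/\gamma$ updates per unit time. ∎

**Remark 4.** The lower bounds concern the total communication under the law (3), in which the control depends on the state only through $\hat x$. They do not cover laws that also feed back an agent's own state continuously. For $w=0$ and $\lambda=\lambda_+$, Theorems 1 and 2(iii) differ by a factor of order $\operatorname{tr}L/(\lambda_+\operatorname{rank}L)$. Optimality without disturbances is claimed only when this ratio is bounded. It equals $1$ on a complete graph with identity weights.

## 4 Leader-follower Matrix-weighted Networks

Now let constant inputs $u_l\in\mathbb R^d$ act on some agents through positive or negative semi-definite weights $B_{il}$. The control law of [12] is $\dot x_i=\hat q_i+w_i$, again with a disturbance added, where
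$$\hat q_i=-\sum_{j\in\mathcal N_i}|A_{ij}|\big(\hat x_i-\operatorname{sgn}(A_{ij})\hat x_j\big)-\sum_l\big(|B_{il}|\hat x_i-B_{il}u_l\big).$$
Put $\Delta_i=\sum_l|B_{il}|$, $\Delta=\operatorname{diag}(\Delta_i)$, $L_B=L+\Delta$ and $S_B=S+\Delta$. With $B=[B_{il}]$, the system reads
$$\dot x=-L_B\hat x+Bu+w.\tag{21}$$
Choose the channels so that $\Lambda_i\succeq D_i+\Delta_i$. Use the rule (5)–(7), with $P_i(\hat x)$ in (6) replaced by $\|\hat q_i\|_{\Lambda_i^\dagger}^2$.

**Assumption 2.** The matrix $L_B$ is nonsingular.

Let $x^*=L_B^{-1}Bu$. Every locally square-integrable $w$ is now an admissible disturbance.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\sigma$ and $\varepsilon$ be as in Theorem 1. Then Theorem 1(i)–(iv) holds for (21) under the rule above, with $x$, $\tilde x$ and $S$ replaced by $x-x^*$, $0$ and $S_B$, and with $\lambda$ equal to the smallest eigenvalue of $S_B$. In particular, for $w=0$ the state converges to $x^*$ at the exponential rate $\lambda/\gamma$. Theorem 2 and Corollary 1 hold in the coordinates $x-x^*$ and $\hat x-x^*$, with $L_B$ and $S_B$ in place of $L$ and $S$.*

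*Proof.* In the shifted coordinates, (21) takes the form (3) with the matrix $L_B$, and $e$ is unchanged. We have $0\preceq S_B\preceq2\Lambda$. By (2) with $D$ in place of $\Lambda$, and by the Cauchy–Schwarz inequality,
$$z^TL_Bv\le\sqrt2\|z\|_D\|v\|_S+\|z\|_\Delta\|v\|_\Delta\le\sqrt2\|z\|_\Lambda\|v\|_{S_B}.$$
As in Lemma 1, it follows that $\operatorname{null}(S_B)=\operatorname{null}(L_B)=\{0\}$ and that the last two relations in (1) hold for $L_B$ and $S_B$. In particular,
$$\sum_i\|\hat q_i\|_{\Lambda_i^\dagger}^2=\|L_B(\hat x-x^*)\|_{\Lambda^\dagger}^2\le2\|\hat x-x^*\|_{S_B}^2 .$$
This bound and nonnegativity are the only properties of the terms $P_i$ used in the proof of Theorem 1. A unit vector $v$ supported on channel $c$ has $\|v\|_{S_B}^2\le\ell_c$, so $\lambda\le\ell_c$.

The proofs of Theorems 1 and 2 now apply unchanged. In the proof of Corollary 1, keep the initial values chosen there in the original coordinates. Then $\Psi$ is bounded for $\|x(0)-x^*\|\le1$, which is all that is needed. The upper bound on updates refers to times $t>0$. ∎

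**Remark 5.** Suppose, as in [12], that $\operatorname{null}(L)=\mathcal R$, that $\sum_i\Delta_i\succ0$, and that all inputs equal $u_0$. Suppose also that the network with the input nodes added is structurally balanced, with the inputs in one part. Then Assumption 2 holds and $x^*=\pm D^*(\mathbf 1\otimes u_0)$. Theorem 3 thus gives bipartite leader-follower consensus at an exponential rate. By comparison, [12, Theorem 2] gives no rate, and its trigger requires the number of agents.

## 5 Examples

The following examples are computed by hand.

### 5.1 Leaderless Matrix-weighted Networks

Join two agents by the weight $A_{12}=A_{21}=\operatorname{diag}(1,1/d,\dots,1/d)$. Then $\operatorname{tr}L<4$, $\mu(S)=2$ and $\lambda_+=2/d$. Use eigenchannels with $\sigma=3/16$ and $\varepsilon=1/27$.

By Theorem 1, the gain is at most $16/3$ and the convergence rate is at least $3/(8d)$. For every $d$, the network sends fewer than $22$ numbers per unit time. In the setting of Theorem 1(iv), it sends fewer than $520$ bits per unit time, apart from the logarithmic term in (8). In contrast, by Theorem 2(ii), any scheme with this gain that sends $d$ numbers at each jump of a piecewise constant $\hat x$ can be forced to send at least $3d/8000$ numbers per unit time. Whole-state broadcasts therefore cost a factor of order $d$ more, whichever trigger is used.

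The restriction $\sigma<1$ cannot be removed from Theorem 1. Take $d=1$ in this network, with $\sigma=1$, exact samples, $w=0$, $\hat x(0)=x(0)=(1,-1)^T$ and $\chi_c(0)=1$. Then $P_i(\hat x)=4$ and $\chi_c\le1$ at all times, while $\|e_c(k^-)\|^2=4$ for every $k\in\mathbb Z_+$. Both agents trigger at every integer time and exchange their states forever.

### 5.2 Leader-follower Matrix-weighted Networks

Attach an input $u_1$ to agent 1 of the $d$-dimensional network above, with weight $B_{11}=A_{12}$. Then $\operatorname{tr}L_B<6$ and $\lambda=(3-\sqrt5)/(2d)$. Take $\sigma=3/16$, $\varepsilon=1/27$ and $\Lambda_i=D_i+\Delta_i$. For $w=0$, Theorem 3 shows that both agents converge to $u_1$ at a rate of at least $3\lambda/16$. Together they send fewer than $32$ numbers per unit time, for every $d$.

## 6 Conclusion

On weight-balanced matrix-weighted networks, triggering each eigendirection of the degree matrix separately gives exponential convergence, explicit inter-event times, and a bit rate proportional to the trace of the Laplacian. For the control law considered and a prescribed disturbance gain, this rate is optimal within an absolute constant on every such network. The constants have not been optimized. The least rate on ill-conditioned networks without disturbances, and the case of unbalanced directed networks, are not settled here.

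## 7 Appendix

The last estimate in the first lemma is a weighted form of Opial's inequality, and its proof follows the short argument of Mallows [9].

**Lemma 2.** *Let $f$ be absolutely continuous on $[\tau,\tau']$, with $f(\tau)=0$ and $\tau'-\tau\le h$. Let $\beta\ge0$, $g\ge\exp(\beta h)$ and $G=\int_\tau^{\tau'}\exp(2\beta t)\|\dot f\|^2dt$. Then*
$$\exp(2\beta\tau')\|f(\tau')\|^2\le g^2hG,\quad\int_\tau^{\tau'}\exp(2\beta t)\|f\|^2dt\le\frac{g^2h^2G}2,\quad\int_\tau^{\tau'}\exp(2\beta t)f^T\dot f\,dt\le\frac{ghG}2 .$$

*Proof.* Let $\Phi(t)=\int_\tau^t\exp(\beta t')\|\dot f(t')\|\,dt'$. Then $\exp(\beta t)\|f(t)\|\le g\Phi(t)$, and $\Phi(t)^2\le(t-\tau)G$ by the Cauchy–Schwarz inequality. This gives the first two bounds. The third integral is at most $g\int_\tau^{\tau'}\Phi\dot\Phi\,dt=g\Phi(\tau')^2/2$. ∎

**Lemma 3.** *For $\delta>0$, the unit ball of $\mathbb R^m$ has a $\delta$-net with at most $(1+2/\delta)^m$ points. Every cover of it by balls of radius $\delta$ has at least $\delta^{-m}$ members.*

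*Proof.* A maximal $\delta$-separated subset is a $\delta$-net. The open balls of radius $\delta/2$ about its points are disjoint and lie in the ball of radius $1+\delta/2$. Both claims follow by comparing volumes. ∎
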